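\documentclass[12pt]{scrartcl}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\allowdisplaybreaks[4]
\newtheorem{lemma}{Lemma}
\newtheorem{theo}{Theorem}
\newcommand{\ha}{\widehat a}
\newcommand{\hatm}{\widehat m}
\newcommand{\tm}{\widetilde m}
\newcommand{\Bin}{\operatorname{Bin}}

\title{Finite-sample improvement of M.L.E. using a prior survey in multinomial distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sheena expanded the Kullback--Leibler risk of the multinomial M.L.E. that pools a present survey with a coarser prior survey, and found by simulation that pooling can be worse than discarding the prior survey. We construct an explicit unbiased estimator that has the same first- and second-order risk terms as the pooled M.L.E. and is free of this defect. It dominates the M.L.E. of the present survey on every finite table, for every present sample size $n\ge3$ and every prior sample size. Neither restriction can be dropped: if each group has at least two cells, discarding the prior survey is admissible exactly when $n\le2$ or all groups are infinite. We also expand the gain from pooling with a remainder that is uniform in the within-group probabilities. For a uniform table the gain changes sign at about $1.086$ observations per cell.
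\end{abstract}
\noindent
MSC(2010) \textit{Subject Classification}: Primary 62F10; Secondary 62C15, 62F12

\section{Introduction}
A detailed survey is often accompanied by a second survey of the same population that records only a coarse classification. Maximum likelihood combines the two by pooling the coarse counts. This is efficient in large samples, but it can raise the risk when the detailed table is sparsely filled. We ask whether the large-sample benefit can be kept with no such cost at any sample size.

We use the two-stage model of Sheena \cite{S1}. There are $I\ge2$ groups, and group $i$ has $J_i$ cells with probabilities $m_{ij}\ge0$. Put
\[
a_i\triangleq\sum_j m_{ij},\qquad p_{ij}\triangleq m_{ij}/a_i .
\]
Groups with $a_i=0$ are never observed and are omitted from risk calculations. The first-stage parameter $a=(a_i)$ is unrestricted. The second-stage parameter $p_i=(p_{ij})_j$ is either unrestricted (a full model) or lies in a submodel.

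The present survey gives multinomial cell counts $X=(X_{ij})$ of size $n\ge1$, with group totals $N=(N_i)$. The prior survey independently gives group counts $N^*=(N_i^*)$ of size $n^*\ge1$. The loss and the risk of an estimator $q$ are
\[
D[q:m]\triangleq\sum_{i,j}q_{ij}\log\frac{q_{ij}}{m_{ij}},\qquad ED[q:m]\triangleq E\bigl[D[q:m]\bigr].
\]
Let $\widehat p_i$ be the maximum likelihood estimator (MLE) of $p_i$, so that $\widehat p_{ij}=X_{ij}/N_i$ in a full model. Write
\[
\rho\triangleq\frac{n^*}{n+n^*},\qquad \ha\triangleq\frac Nn,\qquad \ha^*\triangleq\frac{N^*}{n^*},\qquad \ha^p\triangleq(1-\rho)\ha+\rho\,\ha^* .
\]
The MLE from the present survey and the pooled MLE are
\[
\hatm_{ij}\triangleq\ha_i\widehat p_{ij},\qquad \hatm^p_{ij}\triangleq\ha^p_i\widehat p_{ij}.
\]
The second formula needs the event $\mathcal E$ that all $N_i$ are positive, and \cite{S1} conditions on this event. We put $\hatm^p=\hatm$ outside $\mathcal E$. The risk difference of the two estimators is then $P(\mathcal E)$ times the conditional difference, and has the same sign.

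Let $r_i(t)$ be the risk of $\widehat p_i$ based on $t\ge1$ observations, assumed finite. In a regular model it has the form (see \cite{S0})
\begin{equation}\label{second}
r_i(t)=\frac{s_i}{2t}+\frac{A_{(i)}}{24t^2}+o(t^{-2}),
\end{equation}
where $s_i$ is the dimension. For fixed $m$ and $M_f\triangleq\sum_i a_i^{-1}$, Theorem 3 of \cite{S1} states that
\begin{equation}\label{sheena}
\begin{aligned}
ED[\hatm^p:m]&=\frac{I-1}{2(n+n^*)}+\frac1{2n}\sum_i s_i+\frac{M_f-1}{12(n+n^*)^2}\\
&\quad+\frac1{24n^2}\sum_i\frac{A_{(i)}+12\rho(1-a_i)s_i}{a_i}+o(n^{-2}).
\end{aligned}
\end{equation}
Of the three estimators in \cite{S1}, this one is asymptotically the best. The simulations there show that it can nevertheless lose to $\hatm$. The suggested remedy is to choose between the two by the sign of their estimated, truncated risk difference. No risk guarantee is given for that rule.

The same phenomenon for known $a$ is studied in \cite{S2}. The closest dominance result we know is due to Hamura \cite{H}, who uses the opposite loss $D[m:q]$ and groups of a common size of at least four. He proves that the coarse data improve the Jeffreys Bayes estimator when one of the two sample sizes is sufficiently large. Erol and Zheng \cite{EZ} study first-order minimaxity in this sampling scheme. Liu et al.\ \cite{L} bound the mean squared error of an empirical distribution fitted to given marginals.

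This paper strengthens \eqref{sheena}, and the comparison based on it, in three ways.
\begin{enumerate}
\item An explicit estimator $\tm$ dominates $\hatm$ for all $n\ge3$ and $n^*\ge1$ when the second-stage models are full. A version covers submodels. Its risk equals that of $\hatm^p$ up to $O(n^{-3})$, so it too satisfies \eqref{sheena} (Theorems \ref{dom} and \ref{eff}).
\item The gain from pooling is expanded in a form that stays valid when the table grows with $n$. This locates the sample size at which pooling begins to help (Theorem \ref{thr}).
\item We determine when a uniform improvement on $\hatm$ exists at all (Theorem \ref{adm}).
\end{enumerate}
The estimator is built from an exchangeable pair in the sense of Stein \cite{St}. It is analysed by discrete integration by parts, a device familiar from Hudson \cite{Hu}. The admissibility proof follows the stepwise Bayes idea (see Brown \cite{Br}). Its prior has the moments $t^t$ that occur in a maximized likelihood; mixture representations of maximized likelihoods were studied by Barron, Roos and Watanabe \cite{BRW}.

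Section \ref{theory} contains the theorems and Section \ref{examples} two examples. Three lemmas are proved in the Appendix.

\section{Main results}
\subsection{Theoretical Result}\label{theory}
Put $r_i(0)=0$ and
\[
\delta_i(t)\triangleq r_i(t)-r_i(t+1)\quad(t\ge0),\qquad
\gamma_i(t)\triangleq\log(1+1/t)-\delta_i(t)\quad(t\ge1).
\]
For a probability vector $q=q(N,N^*)$ on the groups, let
\[
\Lambda(q)\triangleq D[q:a]+\sum_i q_i\,r_i(N_i).
\]
If $q_i=0$ whenever $N_i=0$, the chain rule for $D$ shows that the estimator $(q_i\widehat p_{ij})$ has risk $E\Lambda(q)$. Throughout, $K=(K_i)$ is multinomial with size $n-1$ and probabilities $a$, and $e_i$ is the $i$-th unit vector.

Choose integers $\kappa_i\ge0$ and real numbers $b_i\ge1$. Define $f_i(-1)=0$ and
\[
f_i(t)\triangleq\frac{(t-\kappa_i)_+}{t+b_i}\quad(t\ge0),\qquad B_i\triangleq N_if_i(N_i-1),
\]
\[
v_i\triangleq\sum_{k\ne i}\bigl\{N_i^*f_i(N_i)B_k-N_k^*f_k(N_k)B_i\bigr\}.
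\]
The proposed estimator is
\begin{equation}\label{est}
\tm_{ij}\triangleq w_i\widehat p_{ij},\qquad w_i\triangleq\frac{N_i}{n}+\frac{v_i}{n(n+n^*)} .
\end{equation}
For a full second-stage model we take $\kappa_i=0$ and $b_i=3J_i/2$, that is,
\begin{equation}\label{default}
f_i(t)=\frac{t}{t+3J_i/2}.
\end{equation}
Replacing every $f_i$ by $1$ would give $w=\ha^p$. Thus $\tm$ damps the pooling correction in groups that have few observations per cell. The shift by one in $B_i$ keeps the mean of the correction exactly zero. By Lemma \ref{weights}, $w$ is a probability vector that vanishes on empty groups, so $\tm$ is defined for every sample.

Let
\[
F_{ik}\triangleq f_i(K_i)f_k(K_k),\qquad
G\triangleq\sum_{i\ne k}a_ia_kE\Bigl[\frac{F_{ik}}{K_i+b_i-1}\Bigr].
\]
Such sums run over ordered pairs, and an expression with the factor $F_{ik}$ is read as zero where $F_{ik}=0$.

\begin{theo}\label{dom}
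Suppose that at the parameter $m$,
\begin{equation}\label{cond}
\gamma_i(t)\ge\frac1{t+b_i-1}\qquad\text{for all $i$ and all integers }t>\kappa_i .
\end{equation}
Then for all $n,n^*\ge1$,
\begin{equation}\label{gain}
ED[\hatm:m]-ED[\tm:m]\ge\tfrac12\rho(1-\rho)G\ge0 .
\end{equation}
\begin{enumerate}
\item[(i)] For full second-stage models and the choice \eqref{default}, condition \eqref{cond} holds at every $m$. The estimator $\tm$ is then unbiased. Its risk is strictly smaller than that of $\hatm$ whenever $n\ge3$ and at least two groups have positive probability.
\item[(ii)] For arbitrary second-stage models and constants $c_i\ge0$, take $\kappa_i=\lceil2c_i\rceil+1$ and $b_i=\kappa_i+1$. Then \eqref{cond} holds at every $m$ such that $\delta_i(t)\le c_i/t^2$ for all $i$ and $t\ge1$.
\end{enumerate}
\end{theo}
\begin{proof}
For later use, consider $w^\epsilon\triangleq\ha+\epsilon v/(nn^*)$ with $0<\epsilon\le\rho$, so that $w=w^\rho$. We have
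\[
\Lambda(w^\epsilon)-\Lambda(\ha)=D[w^\epsilon:\ha]+\sum_{i:N_i>0}(w_i^\epsilon-\ha_i)\Bigl\{\log\frac{N_i}{na_i}+r_i(N_i)\Bigr\}.
\]
The expression in braces increases by $\gamma_i(t)$ when $N_i$ goes from $t$ to $t+1$. Lemma \ref{weights}(b) and (c) therefore give
\begin{equation}\label{master}
E\Lambda(w^\epsilon)-E\Lambda(\ha)\le\frac{1+\rho}{2\rho}\epsilon^2G-\epsilon\sum_{i\ne k}a_ia_kE[F_{ik}\gamma_i(K_i)].
\end{equation}
This inequality does not use \eqref{cond}. Under \eqref{cond} the last sum is at least $G$, and $\epsilon=\rho$ gives \eqref{gain}.

In case (i), \eqref{cond} is Lemma \ref{full}(b). Lemma \ref{weights}(b) with $h=1$ gives $Ew_i=a_i$, hence $E\tm_{ij}=m_{ij}$. If $n\ge3$ and $a_ia_k>0$ for some $i\neq k$, then $K_i$ and $K_k$ are both positive with positive probability, so $G>0$.

In case (ii), for $t>\kappa_i$,
\[
\gamma_i(t)\ge\frac1t-\frac{c_i+1/2}{t^2}\ge\frac1t-\frac{\kappa_i}{2t^2}\ge\frac1t-\frac{\kappa_i}{t(t+\kappa_i)}=\frac1{t+b_i-1}.\qedhere
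\]
\end{proof}

The damping costs nothing at the two orders computed in \cite{S1}.

\begin{theo}\label{eff}
Fix the constants $\kappa_i,b_i$ and a parameter $m$ with all $a_i>0$ at which \eqref{second} holds. As $n\to\infty$, uniformly in $n^*\ge1$,
\[
ED[\tm:m]=ED[\hatm^p:m]+O(n^{-3}).
\]
In particular, \eqref{sheena} holds with $\tm$ in place of $\hatm^p$.
\end{theo}
\begin{proof}
Let $r_0(t)$ be the risk of the first-stage MLE with $t$ observations. Splitting off one observation gives
\[
E[(a_i-\ha_i)r_i(N_i)]=a_iEr_i(N_i)-a_iEr_i(K_i+1)=a_i(1-a_i)E\delta_i(K_i).
\]
Since the surveys are independent, it follows that
\begin{equation}\label{pool}
E\Lambda(\ha^p)=r_0(n+n^*)+\sum_iE[\ha_ir_i(N_i)]+\rho\sum_ia_i(1-a_i)E\delta_i(K_i).
\end{equation}
If all $a_i\ge\alpha>0$, the convention outside $\mathcal E$ has the effect
\begin{equation}\label{empty}
\bigl|ED[\hatm^p:m]-E\Lambda(\ha^p)\bigr|\le I(1-\alpha)^n\Bigl(\log\frac1\alpha+\max_{1\le i\le I,\ t\le n}r_i(t)\Bigr),
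\end{equation}
because $\Lambda$ lies between $0$ and the last factor. Here this bound is exponentially small.

The total $T=N+N^*$ is complete and sufficient for $a$ in the experiment $(N,N^*)$. Both $w$ and $\ha^p$ are unbiased for every $a$, so $E[w\mid T]=\ha^p$. Hence $ED[w:a]=r_0(n+n^*)+ED[w:\ha^p]$. Together with \eqref{pool} and Lemma \ref{weights}(b), this yields
\begin{equation}\label{diff}
E\Lambda(w)-E\Lambda(\ha^p)=ED[w:\ha^p]-\rho\sum_{i\ne k}a_ia_kE[(1-F_{ik})\delta_i(K_i)].
\end{equation}

We use the Chernoff bound $P\{\Bin(t,x)<tx/2\}\le e^{-tx/8}$. By \eqref{second}, $\delta_i$ is bounded and $\delta_i(t)=O(t^{-2})$. Outside an exponentially unlikely event, $1-F_{ik}=O(n^{-1})$ and $\delta_i(K_i)=O(n^{-2})$. So the last term of \eqref{diff} is $O(n^{-3})$.

For the other term, let $\mathcal A$ be the event that $\ha_i\ge a_i/2$ for all $i$, and let $\mathcal B$ be the same event for $\ha^p$. We have
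\begin{align*}
w_i-\ha_i^p=\rho\sum_{k\ne i}\Bigl[&\ha_i^*\ha_k\{f_i(N_i)f_k(N_k-1)-1\}\\
&-\ha_k^*\ha_i\{f_k(N_k)f_i(N_i-1)-1\}\Bigr].
\end{align*}
On $\mathcal A$ the two expressions in braces are $O(n^{-1})$ and differ by $O(n^{-2})$. Thus
\[
w_i-\ha_i^p=O\bigl(\rho\|\ha^*-\ha\|/n+n^{-2}\bigr),\qquad
\rho^2E\|\ha^*-\ha\|^2\le\rho^2\Bigl(\frac1n+\frac1{n^*}\Bigr)=\frac\rho n,
\]
where the norm is Euclidean. As $D[w:\ha^p]\le\sum_i(w_i-\ha_i^p)^2/\ha_i^p$, the event $\mathcal A\cap\mathcal B$ contributes $O(n^{-3})$. On $\mathcal B\setminus\mathcal A$ the divergence is bounded, and the probability is exponentially small in $n$. On $\mathcal B^c$ the divergence is at most $\log(n+n^*)$, and the probability is exponentially small in $n+n^*$. So $ED[w:\ha^p]=O(n^{-3})$.
\end{proof}

We next determine where the pooled MLE itself fails. Put
\[
\Delta\triangleq ED[\hatm:m]-ED[\hatm^p:m].
\]
The sign change occurs when $n$ is comparable to the number of cells, where an expansion at fixed $m$ does not apply. Define $\eta(0)=0$ and
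\[
\eta(z)\triangleq z\log(1+1/z),\qquad
\theta(\lambda)\triangleq e^{-\lambda}\sum_{z\ge1}\eta(z)\frac{\lambda^z}{z!}.
\]
By Lemma \ref{theta}, the equation $\theta(\lambda_0)=1/2$ has a unique root. Numerically, $\lambda_0\approx1.086$.

\begin{theo}\label{thr}
Suppose that the second-stage models are full and that all $a_i\ge\alpha>0$. There are constants $C,C'$, depending only on $\alpha$, with the following properties. For all $n^*\ge1$ and $n\ge\max(2,\log\max_iJ_i)$,
\begin{equation}\label{unif}
\Bigl|\Delta-\frac\rho n\sum_i(1-a_i)\Bigl(\sum_jp_{ij}\theta(nm_{ij})-\frac12\Bigr)\Bigr|\le\frac{C\rho}{n^2}.
\end{equation}
Moreover, let $W\triangleq(I-1)^{-1}\sum_i(1-a_i)J_i/a_i$.
\begin{enumerate}
\item[(i)] If $n\ge\lambda_0W+C'$, then $\Delta>0$ for all $n^*$ and all $p_1,\dots,p_I$.
\item[(ii)] If $m$ is uniform, so that $W$ is the number of cells, and $\max(C',\log W)\le n\le\lambda_0W-C'$, then $\Delta<0$ for all $n^*$.
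\end{enumerate}
\end{theo}
\begin{proof}
All implied constants depend only on $\alpha$; note that $I\le1/\alpha$. By Lemma \ref{full}(c), $r_i(t)\le\log J_i\le n$. Since $\rho\ge1/(n+1)$, the bound in \eqref{empty} is $O(\rho n^{-2})$. So \eqref{pool} gives
\begin{equation}\label{Delta}
\Delta=r_0(n)-r_0(n+n^*)-\rho\sum_ia_i(1-a_i)E\delta_i(K_i)+O(\rho n^{-2}).
\end{equation}

For all $z\ge0$, $1-\eta(z)=\{2(z+1)\}^{-1}+O\bigl(\{(z+1)(z+2)\}^{-1}\bigr)$. For $Y_i\sim\Bin(t,a_i)$,
\[
E\frac1{Y_i+1}=\frac{1-(1-a_i)^{t+1}}{(t+1)a_i},\qquad
E\frac1{(Y_i+1)(Y_i+2)}\le\frac1{(t+1)(t+2)a_i^2}.
\]
Lemma \ref{full}(a), applied to the first stage, now shows that
\[
t\{r_0(t)-r_0(t+1)\}=\eta(t)-\sum_ia_iE\eta(Y_i)=\frac{I-1}{2(t+1)}+O(t^{-2}).
\]
Because $\sum_{t=n}^{n+n^*-1}\{t(t+1)\}^{-1}=\rho/n$, we obtain
\begin{equation}\label{first}
r_0(n)-r_0(n+n^*)=\frac{(I-1)\rho}{2n}+O(\rho n^{-2}).
\end{equation}

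For the second stage, let $K'\sim\Bin(n-2,a_i)$. Then
\begin{align*}
E[K_i\delta_i(K_i)]&=(n-1)a_iE\delta_i(K'+1),\\
E\delta_i(K_i)&=E\delta_i(K'+1)+(1-a_i)E[\delta_i(K')-\delta_i(K'+1)].
\end{align*}
The last expectation is $O(n^{-2})$ by Lemma \ref{full}(c) and the Chernoff bound; the value $K'=0$ contributes at most $(n+1)(1-\alpha)^{n-2}$. By Lemma \ref{full}(a), binomial thinning and Lemma \ref{theta}(b),
\begin{align*}
E[K_i\delta_i(K_i)]&=E\eta(K_i)-\sum_jp_{ij}E\eta(\Bin(n-1,m_{ij}))\\
&=1-\sum_jp_{ij}\theta(nm_{ij})+O(n^{-1}).
\end{align*}
Hence $a_iE\delta_i(K_i)=n^{-1}\{1-\sum_jp_{ij}\theta(nm_{ij})\}+O(n^{-2})$. Substitute this and \eqref{first} in \eqref{Delta}, and use $\sum_i(1-a_i)=I-1$. This proves \eqref{unif}.

For (i), we have $1-a_i\ge(I-1)\alpha$, so $J_i\le W/\alpha\le n/\alpha$. Thus \eqref{unif} applies if $C'$ is large. With $c_0=\lambda_0\theta'(\lambda_0)$, Lemma \ref{theta}(c) gives
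\[
\sum_jp_{ij}\theta(nm_{ij})-\frac12\ge c_0\Bigl(1-\frac{\lambda_0J_i}{na_i}\Bigr).
\]
Therefore $n^2\Delta/\rho\ge c_0(I-1)(n-\lambda_0W)-C>0$ when $C'>C/c_0$.

For (ii), concavity of $\theta$ and the inequality $xy/(x+y)\ge\min(x,y)/2$ give
\[
n\Bigl\{\frac12-\theta\Bigl(\frac nW\Bigr)\Bigr\}\ge c_0\frac{n(\lambda_0W-n)}{\lambda_0W}\ge\frac{c_0C'}2 .
\]
By \eqref{unif}, $\Delta<0$ when $C'>\max(2,2C/c_0)$.
\end{proof}

Two points deserve notice.
\begin{itemize}
\item The size of the prior survey enters the leading term of \eqref{unif} only through the factor $\rho$. A larger prior survey magnifies this term, whether it is a gain or a loss.
\item By (ii), the constant $\lambda_0$ in (i) cannot be lowered. In the range of (ii), $\hatm^p$ is worse than $\hatm$, whereas $\tm$ is better than $\hatm$ as soon as $n\ge3$.
\end{itemize}

The strict improvement in Theorem \ref{dom}(i) needs $n\ge3$ and uses the numbers $J_i$. The last theorem shows that no other construction avoids such restrictions. To describe a table of unbounded size we allow $J_i=\infty$. The parameter space is the set of all finitely supported probability vectors on the table. An estimator is any function of $(X,N^*)$ whose values are probability vectors; by convexity of the loss, randomization does not help.

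\begin{theo}\label{adm}
Let $2\le J_i\le\infty$ for all $i$, and let $n,n^*\ge1$. The estimator $\hatm=X/n$ is inadmissible if and only if $n\ge3$ and at least one $J_i$ is finite.
\end{theo}
\begin{proof}
Suppose that $n\ge3$ and $J_1<\infty$. Merge all other groups into one, so that $I=2$. Take $\kappa_1=\kappa_2=0$ and $b_1=b_2=b=3J_1/2$, and put $\pi=a_1a_2EF_{12}$. Then $G\le2\pi$. By Lemma \ref{full}, $\gamma_1(t)\ge1/(n+b)$ and $\gamma_2(t)\ge0$ for $1\le t<n$. With $\epsilon=\rho/\{4(n+b)\}$, the right side of \eqref{master} is at most
\[
\frac{2\epsilon^2\pi}{\rho}-\frac{\epsilon\pi}{n+b}=-\frac{\epsilon\pi}{2(n+b)} .
\]
This is nonpositive, and negative when $a_1a_2>0$. So $\hatm$ is inadmissible.

For the converse, let $ED[q:m]\le ED[\hatm:m]$ for all $m$. Write $c$ for a cell and $(x,y)$ for a value of $(X,N^*)$. If $x_c=0$, then $q_c(x,y)=0$. Indeed, as all $J_i\ge2$, some $m$ with $m_c=0$ gives $(x,y)$ positive probability, and $q_c(x,y)>0$ would make the risk infinite there.

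Let $n\le2$, and let $m$ be uniform on a finite set that meets every group. For each possible sample, $\hatm$ is uniform on the observed cells. It is therefore the unique minimizer of $D[\,\cdot:m]$ among the distributions on those cells. Hence $q=\hatm$ on every sample possible under such an $m$, that is, on every sample.

Now let all $J_i=\infty$. Suppose that $q(x^0,y^0)\ne x^0/n$ for some sample, and let $U$ be the support of $x^0$. We derive a contradiction in three steps.

\textit{Symmetrization.} Let $U_L$ consist of $U$ and the first $L$ cells outside $U$ in each group. Let $\Gamma_L$ be the set of permutations that move only cells of $U_L\setminus U$ and preserve the groups. Define
\[
q^L(x,y)=|\Gamma_L|^{-1}\sum_{\sigma\in\Gamma_L}\sigma^{-1}q(\sigma x,y).
\]
The loss is convex and the risk of $\hatm$ is permutation invariant, so $ED[q^L:m]\le ED[\hatm:m]$ for all $m$. There are countably many samples, and $q^L(x,y)$ lies in the compact simplex on the support of $x$. Thus a subsequence of $(q^L)$ converges pointwise.

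The limit satisfies the same risk inequality, since each risk is a finite sum of continuous terms. It is equivariant under every $\Gamma_L$ and agrees with $q$ at $(x^0,y^0)$. We replace $q$ by this limit.

\textit{The prior.} There is a totally skewed $1$-stable variable $Z$ with $Ee^{-tZ}=e^{t\log t}$ for all $t>0$ (the Landau law; \cite[Proposition 1.2.12]{ST}). Hence $V=e^{-Z}$ satisfies
\begin{equation}\label{landau}
EV^t=t^t,\qquad E[V^t\log V]=t^t(1+\log t)\qquad(t>0).
\end{equation}
Take independent copies $V_c$, $c\in U_L$, with group sums $V_{i\cdot}$ and total $V_+$, and put $m_c=V_c/V_+$. Multiply the risk inequality by $V_+^{\,n+n^*}L^{-n^*}$ and take expectations. The result is
\begin{equation}\label{bayes}
0\ge\sum_{(x,y):\ \operatorname{supp}x\subset U_L}\binom nx\binom{n^*}yH_L(x,y),
\end{equation}
where the coefficients are multinomial and
\begin{align*}
H_L(x,y)=E\Bigl[&\prod_cV_c^{x_c}\prod_i(V_{i\cdot}/L)^{y_i}\\
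&\times\sum_{c:x_c>0}\{q_c\log q_c-\hatm_c\log\hatm_c-(q_c-\hatm_c)\log V_c\}\Bigr].
\end{align*}
The term $\log V_+$ has cancelled because $q$ and $\hatm$ both sum to one.

As $L\to\infty$, $V_{i\cdot}/L\to EV=1$ in mean of every finite order. Also $V^t$ and $V^t\log V$ are square integrable for $t\ge1$. By \eqref{landau},
\begin{equation}\label{limit}
H_L(x,y)\longrightarrow D[q(x,y):x/n]\prod_{c:x_c>0}x_c^{x_c}.
\end{equation}

\textit{Counting.} The orbit of $(x,y)$ under $\bigcup_L\Gamma_L$ is determined by $y$, the counts in $U$, and the multiset of positive counts outside $U$ in each group. So there are finitely many orbits. An orbit with $\nu$ occupied cells outside $U$ has $(\beta+o(1))L^\nu$ members in the sum \eqref{bayes}, for some $\beta>0$, and they all contribute the same amount.

Orbits on which $q=\hatm$ contribute exactly zero. Let $\nu_0$ be the largest $\nu$ among the remaining orbits, which include that of $(x^0,y^0)$. Divide \eqref{bayes} by $L^{\nu_0}$. By \eqref{limit}, the right side tends to a positive number. This is the required contradiction.
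\end{proof}

\subsection{Examples}\label{examples}
\textit{Example 1: The smallest sample sizes}\\
Let $I=J_1=J_2=2$, $n=3$ and $n^*=1$, so that $f_i(1)=1/4$. If $N=(2,1)$ and $N^*=(0,1)$, then
\[
w=\Bigl(\frac23-\frac1{96},\ \frac13+\frac1{96}\Bigr),\qquad \ha^p=\Bigl(\frac12,\frac12\Bigr).
\]
The mirror-image sample is treated symmetrically, and $w=\ha$ for all other samples. Each of the two samples has probability $3a_1^2a_2^2$, and on each of them $D[w:\ha]\le\sum_i(w_i-\ha_i)^2/\ha_i=1/2048$. Since $\gamma_i(1)=(\log2)\sum_jp_{ij}^2\ge(\log2)/2$, direct calculation gives
\[
ED[\tm:m]-ED[\hatm:m]\le3a_1^2a_2^2\Bigl(\frac1{1024}-\frac{\log2}{96}\Bigr).
\]
This is negative whenever $a_1a_2>0$.

\bigskip\noindent
\textit{Example 2: A uniform 100 by 2 table}\\
This is Example 1 of \cite{S1}. Here $W=200$, and the leading term of $\Delta$ in \eqref{unif} is $\rho\{\theta(n/200)-1/2\}/n$. It changes sign at $n\approx217$. Table \ref{tab} compares it with the differences obtained from Table 1 of \cite{S1}.

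\begin{table}[ht]
\caption{Example 2. Gain from pooling, $10^6\Delta$}\label{tab}
\centering
\begin{tabular}{r|r|r|r|r}
$n$&$n^*$&simulation \cite{S1}&approximation \cite{S1}&Theorem \ref{thr}\\\hline
90&100&$-1434$&$-3485$&$-1400$\\
90&1000&$-2511$&$-6085$&$-2440$\\
100&$10^5$&$-2218$&$-4870$&$-2156$\\
150&$10^5$&$-762$&$-1054$&$-742$\\
200&$10^5$&$-136$&$31$&$-129$\\
250&$10^5$&$175$&$419$&$178$\\
300&$10^5$&$341$&$568$&$342$
\end{tabular}
\end{table}

\begin{itemize}
\item The leading term follows the simulation closely. It has the simulated sign at $n=200$, where the second-order approximation does not.
\item The first two rows show the loss from pooling growing with $n^*$, nearly in proportion to $\rho$.
\item By Theorem \ref{dom}, $\tm$ has smaller risk than $\hatm$ in every row.
\end{itemize}

\section{Conclusion}
For full second-stage models we have shown the following.
\begin{itemize}
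\item On a finite table with $n\ge3$, the estimator \eqref{est} with \eqref{default} dominates the MLE of the present survey and matches the pooled MLE to second order. It needs no preliminary decision on whether to use the prior survey.
\item With group probabilities bounded below, the pooled MLE is an improvement once $n\ge\lambda_0W+C'$. Uniform tables show that $\lambda_0$ is sharp.
\item If the number of cells is unbounded in every group, no estimator improves uniformly on the MLE of the present survey, however large the prior survey is.
\end{itemize}
For submodels, the finite-sample guarantee requires a bound such as the one in Theorem \ref{dom}(ii). We do not claim that $\tm$ is itself admissible.

\section*{Appendix}
\begin{lemma}\label{weights}
Let $0<\epsilon\le\rho$ and $w^\epsilon=\ha+\epsilon v/(nn^*)$.
\begin{enumerate}
\item[(a)] $w^\epsilon$ is a probability vector, $w_i^\epsilon\ge(1-\rho)\ha_i$, and $w_i^\epsilon=0$ if $N_i=0$.
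\item[(b)] For every real function $h$,
\[
E[(w_i^\epsilon-\ha_i)h(N)]=\epsilon\sum_{k\ne i}a_ia_kE\bigl[F_{ik}\{h(K+e_k)-h(K+e_i)\}\bigr].
\]
\item[(c)] $ED[w^\epsilon:\ha]\le\dfrac{1+\rho}{2\rho}\epsilon^2G$.
\end{enumerate}
\end{lemma}
\begin{proof}
Each $f_i$ is nondecreasing, takes values in $[0,1]$, and vanishes at $0$.

(a) Antisymmetry gives $\sum_iv_i=0$. Also $v_i\ge-n^*N_i$, and $v_i=0$ if $N_i=0$.

(b) Put
\[
R_i(N)=\sum_{l\ne i}B_l,\qquad S_i(N)=\sum_{l\ne i}a_lf_l(N_l),\qquad
\bar v_i=a_if_i(N_i)R_i(N)-B_iS_i(N).
\]
Then $E[v_i\mid N]=n^*\bar v_i$. Apply the identity $E[N_lH(N)]=na_lEH(K+e_l)$ to each term of $\bar v_ih(N)$. This gives
\begin{equation}\label{parts}
E[\bar v_ih(N)]=n\sum_{k\ne i}a_ia_kE\bigl[F_{ik}\{h(K+e_k)-h(K+e_i)\}\bigr],
\end{equation}
which is (b).

(c) Let $\varphi(x)=(1+x)\log(1+x)-x$. For $x\ge0$ we have $\varphi(x)\le x^2/2$. For $-\rho\le x\le0$,
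\[
\varphi(x)=\sum_{j\ge2}\frac{|x|^j}{j(j-1)}\le\frac{1+\rho}2x^2 .
\]
Write $\|z\|_N^2=\sum_{i:N_i>0}z_i^2/N_i$. By (a),
\[
D[w^\epsilon:\ha]=\sum_{i:N_i>0}\ha_i\,\varphi(w_i^\epsilon/\ha_i-1)\le\frac{1+\rho}2\,\frac{\epsilon^2}{n(n^*)^2}\|v\|_N^2 .
\]
So it is enough to prove that $E\|v\|_N^2\le nn^*(n+n^*)G$.

We have $v=\sum_lN_l^*z^{(l)}$, where $z^{(l)}_l=f_l(N_l)R_l$ and $z^{(l)}_i=-f_l(N_l)B_i$ for $i\ne l$. Given $N$, the vector $v$ is thus a sum of $n^*$ independent, identically distributed vectors with mean $\bar v$. Therefore
\[
E\|v\|_N^2=n^*\sum_la_lE\|z^{(l)}\|_N^2+n^*(n^*-1)E\|\bar v\|_N^2 .
\]
The claim will follow from the two inequalities
\begin{equation}\label{two}
\sum_la_lE\|z^{(l)}\|_N^2\le n^2G,\qquad E\|\bar v\|_N^2\le nG .
\end{equation}
Put $g_i(0)=0$ and $g_i(t)=f_i(t)/t$ for $t\ge1$. Then $g_i(t)\le1/(t+b_i)$ for all $t\ge0$.

\textit{The first inequality.} Since $B_i\le N_i$, for $N_l>0$ we have
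\[
\|z^{(l)}\|_N^2\le f_l(N_l)^2R_l\Bigl(\frac{n-N_l}{N_l}+1\Bigr)=nf_l(N_l)g_l(N_l)R_l .
\]
Both ends vanish if $N_l=0$. The right side has expectation $n^2\sum_{k\ne l}a_kE[F_{lk}g_l(K_l)]$. Multiplying by $a_l$ and summing gives the first inequality in \eqref{two}.

\textit{The second inequality.} Fix $i$, and write $f,g,b,\kappa$ for $f_i,g_i,b_i,\kappa_i$. Apply \eqref{parts} to
\[
h(N)=a_ig(N_i)R_i(N)-f(N_i-1)S_i(N),
\]
which equals $\bar v_i/N_i$ when $N_i>0$ and is zero otherwise. It then suffices to show, for each $k\ne i$, that
\begin{equation}\label{goal}
E\bigl[F_{ik}\{h(K+e_k)-h(K+e_i)\}\bigr]\le E\Bigl[\frac{F_{ik}}{K_i+b-1}\Bigr].
\end{equation}
Where $F_{ik}>0$, we have $K_i>\kappa$ and $K_k>\kappa_k$. For $t>\kappa_k$,
\[
(t+1)f_k(t)-tf_k(t-1)=1-\frac{(b_k+\kappa_k)(b_k-1)}{(t+b_k)(t+b_k-1)}\le1,
\]
so $R_i(K+e_k)\le R_i(K)+1$. Further, $S_i(K)\le S_i(K+e_k)\le1-a_i$, and neither $R_i$ nor $S_i$ depends on the $i$-th coordinate. With $d(t)=\{g(t)-g(t+1)\}_+$, it follows that
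\begin{equation}\label{step}
\begin{aligned}
h(K+e_k)-h(K+e_i)&\le a_ig(K_i)+a_iR_i(K)d(K_i)\\
&\quad+(1-a_i)\{f(K_i)-f(K_i-1)\}.
\end{aligned}
\end{equation}

For the middle term we use the multinomial identity
\[
a_iE[K_lH(K)]=a_lE[K_iH(K-e_i+e_l)],
\]
in which terms on the right with $K_i=0$ vanish. It gives
\begin{align*}
E[F_{ik}\,a_iR_i(K)d(K_i)]
&=\sum_{l\ne i}a_lE\bigl[K_if_l(K_l)f_k(K_k+1_{\{l=k\}})f(K_i-1)d(K_i-1)\bigr]\\
&\le(1-a_i)E[F_{ik}K_i\,d(K_i-1)].
\end{align*}
The inequality holds because $f_l(K_l)f_k(K_k+1_{\{l=k\}})\le f_k(K_k)$, whether or not $l=k$, and $f(K_i-1)\le f(K_i)$.

Finally, $t\{g(t-1)-g(t)\}=g(t-1)-\{f(t)-f(t-1)\}$ for $t\ge1$. So for $t>\kappa$,
\[
t\,d(t-1)+f(t)-f(t-1)=\max\Bigl\{g(t-1),\ \frac{b+\kappa}{(t+b)(t+b-1)}\Bigr\}\le\frac1{t+b-1}.
\]
Also $g(t)\le1/(t+b-1)$. Multiplying \eqref{step} by $F_{ik}$ and taking expectations now proves \eqref{goal}.
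\end{proof}

\begin{lemma}\label{full}
Consider a full model whose parameter $p$ is supported on at most $J<\infty$ cells, and let $r,\delta,\gamma$ be its sequences as defined above. Let $Y_{t,j}\sim\Bin(t,p_j)$. For $t\ge1$:
\begin{enumerate}
\item[(a)] $\displaystyle\gamma(t)=\sum_jp_j^2E\log\Bigl(1+\frac1{1+Y_{t-1,j}}\Bigr)=\frac1t\sum_jp_jE\eta(Y_{t,j})$.
\item[(b)] $\gamma(t)\ge1/(t-1+3J/2)$.
\item[(c)] $r(t)\le\log J$, $\ 0\le\delta(t)\le1/t$, and $|\delta(t)-\delta(t+1)|\le1/\{t(t+1)\}$.
\end{enumerate}
\end{lemma}
\begin{proof}
The identity $E[Y_{t,j}H(Y_{t,j})]=tp_jEH(1+Y_{t-1,j})$ gives
\[
\log t+r(t)=\sum_jp_jE\log\{(1+Y_{t-1,j})/p_j\}.
\]
One more trial raises $Y_{t-1,j}$ by one with probability $p_j$. This proves the first equality in (a), and the second follows from the same identity.

For (b), use $\log(1+1/y)\ge1/(y+1/2)$, then Jensen's inequality, then the Cauchy--Schwarz inequality:
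\[
\gamma(t)\ge\sum_j\frac{p_j^2}{(t-1)p_j+3/2}\ge\frac1{t-1+3J/2}.
\]

For (c), $\eta$ is increasing, so (a) gives $0\le t\gamma(t)\le\eta(t)\le1$. Hence $0\le\delta(t)\le1/t$ and $r(t)\le r(1)=-\sum_jp_j\log p_j\le\log J$. Let $\chi(t)$ be either $\gamma(t)$ or $\log(1+1/t)$. In both cases $\chi(t)$ is nonincreasing, and $t\chi(t)$ is nondecreasing and at most one. Thus
\[
0\le\chi(t)-\chi(t+1)\le\frac{\chi(t)}{t+1}\le\frac1{t(t+1)} .
\]
Since $\delta$ is the difference of these two sequences, the last assertion follows.
\end{proof}

\begin{lemma}\label{theta}
\begin{enumerate}
\item[(a)] $\theta$ is concave, $\theta'>0$, $\theta(0)=0$, and $\theta(\lambda)\to1$ as $\lambda\to\infty$.
\item[(b)] $|E\eta(\Bin(n-1,x))-\theta(nx)|\le1/n$ for $0\le x\le1$.
\item[(c)] With $c_0=\lambda_0\theta'(\lambda_0)$, we have $\lambda\{\theta(\lambda)-1/2\}\ge c_0(\lambda-\lambda_0)$ for all $\lambda\ge0$.
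\end{enumerate}
\end{lemma}
\begin{proof}
The function $\omega(y)=\int_0^1sy^{s-1}ds$ is a probability density on $(0,1)$, and
\[
1-\eta(z)=\int_0^1\frac{s\,ds}{z+s}=\int_0^1y^z\omega(y)\,dy .
\]
Hence $1-\theta(\lambda)=\int_0^1e^{-\lambda(1-y)}\omega(y)\,dy$, which proves (a).

By the same representation, (b) follows if $|(1-u)^{n-1}-e^{-nu}|\le1/n$ on $[0,1]$. This holds because
\[
0\le(1-u)^{n-1}-(1-u)^n\le\frac1n,\qquad 0\le e^{-nu}-(1-u)^n\le nu^2e^{-nu}\le\frac1n .
\]

For (c), let $\sigma=1/2+c_0$ and $Q(\lambda)=\lambda\theta(\lambda)-\sigma\lambda+c_0\lambda_0$. We must show that $Q\ge0$. We have $Q(\lambda_0)=Q'(\lambda_0)=0$. Concavity gives $c_0\le\theta(\lambda_0)=1/2$, so $\sigma\le1$.

Put $\zeta(0)=0$ and $\zeta(z)=z\eta(z-1)$ for $z\ge1$. Then $\lambda\theta(\lambda)=e^{-\lambda}\sum_z\zeta(z)\lambda^z/z!$ and $\zeta(1)=0$. For $z\ge1$,
\[
\zeta(z)=z-\sum_{j\ge1}\frac{z^{1-j}}{j(j+1)},
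\]
so $\zeta(z+1)-\zeta(z)\ge1\ge\sigma$. It follows that
\[
e^\lambda Q'(\lambda)=-\sigma+\sum_{z\ge1}\{\zeta(z+1)-\zeta(z)-\sigma\}\frac{\lambda^z}{z!}
\]
is nondecreasing. Thus $Q$ attains its minimum, zero, at $\lambda_0$.
\end{proof}

\end{document}
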